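\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\scan}{\textnormal{\textsc{Scan}}}
\newcommand{\cells}{\mathcal{C}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[A Short Proof for Cache-Oblivious Selection in $X+Y$]
      {A Short Proof for Cache-Oblivious Selection\\ in Sorted $X+Y$ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De Berg and Thite showed that the algorithm of Frederickson and Johnson
for selection in $X+Y$, where $X$ and $Y$ are sorted arrays of length at
most~$n$, has a cache-oblivious implementation that takes $O(n)$ time
and $O(1+n/B)$ IOs for block size~$B$. We give a simpler implementation
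and a short, self-contained proof of these bounds, valid for any ideal
cache of at least six blocks. The submatrices maintained by the
algorithm are left in the order in which they are created, and their
lookups in $X$ and $Y$ are charged to their ancestors about $\lg B$
iterations earlier.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The \emph{selection problem} asks for the $k$th smallest member of a
multiset. Without further information about the input, the linear-time
algorithm of Blum et al.~\cite{blum} is optimal. Structured inputs can
be handled faster. Let $X[0..n-1]$ and $Y[0..m-1]$ be sorted arrays with
$m\le n$, and let $A=X+Y$ be the matrix with entries
\[
  A[j][i]=X[i]+Y[j].
\]
Here `$+$' may be any constant-time operation that is non-decreasing in
both arguments. Although $A$ has $mn$ entries, the \emph{FJ-algorithm}
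of Frederickson and Johnson~\cite{fj} finds an entry of any given rank
in $O(n)$ time. Mirzaian and Arjomandi~\cite{ma} reach this bound by
recursing on every second row and column. More recent algorithms for
selection in $X+Y$ use soft heaps~\cite{kkzz} or layer-ordered
heaps~\cite{serang}. The bounds in these papers concern time and
comparisons.
\medskip

Our concern is the number of \emph{IOs}, that is, transfers of a block
of $B$ consecutive words between a disk and a cache of $M$
words~\cite{av}. Reading $N$ consecutive words takes at most
$\scan(N):=1+\ceil{N/B}$ IOs. An algorithm is \emph{cache-oblivious} if
it makes no reference to $M$ or~$B$; it is analyzed on an ideal cache,
which replaces blocks optimally~\cite{flpr}. As usual, values and
indices occupy $O(1)$ words, and $O(1)$ variables can be held in
registers. We assume that $M\ge 6B$.\footnote{The analysis in~\cite{dbt}
also needs a constant number of blocks. It reserves two blocks for one
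array, and its splitting loop interleaves accesses to seven arrays.
Neither proof needs a tall cache.}

De Berg and Thite~\cite{dbt} proved that the FJ-algorithm can be
implemented cache-obliviously with $O(\scan(n))$ IOs in $O(n)$ time.
Theirs is the only earlier proof that we know of. They rearrange $X$ and
$Y$ by a partial bit reversal, and they keep the submatrices under
consideration in lexicographic order, which takes a merge in every
iteration. In this order the accesses to the $Y$-values jump back and
forth. To bound the cost, they show that the submatrices form a
staircase-shaped region, use this shape to amortize the lengths of the
jumps, and then analyze a walk that simulates the jumps by unit steps.
\medskip

We prove the same theorem without the bit reversal, the merge, the
staircase, or the analysis of jumps. We never reorder the submatrices,
so the descendants of any one of them stay together. For about $\lg B$
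iterations, these descendants need only $O(1)$ blocks of $X$- and
$Y$-values per iteration. The cost of the lookups in an iteration is
therefore bounded by the number of submatrices about $\lg B$ iterations
earlier. Thus the count that gives the running time also gives the IO
bound.

Several ingredients are borrowed. Section~\ref{sec:fj} is due to
Frederickson and Johnson~\cite{fj}, and
Lemma~\ref{le:select} is well known; we include proofs to be
self-contained. The idea of storing together the values needed in one
iteration comes from~\cite{dbt}. The order in which our submatrices
appear is the Z-order of a quadtree~\cite{morton,gargantini}, and cutting
a recursive traversal into squares of side $\Theta(B)$ is a familiar
way to count IOs; see~\cite{flpr} and \cite[Section~2.3]{hj}. Our
contribution is to apply this to the FJ-algorithm, where the squares
visited are already counted by the algorithm's own analysis
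(Lemma~\ref{le:partition}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The FJ-Algorithm}\label{sec:fj}

We make two normalizations. First, we pad $X$ and $Y$ with a new largest
symbol~$\infty$, and let every sum involving $\infty$ be~$\infty$. Since
$k\le mn$, the answer does not change. So, at the price of at most
doubling~$n$, we may assume that $m=n$ is a power of~$2$. Second, we
identify the entry $A[j][i]$ with the triple $(X[i]+Y[j],\,i,\,j)$ and
compare triples lexicographically. The entries are then distinct and
increase strictly along rows and columns. Let $x^*$ be the entry of
rank~$k$; its first component is the answer.

For $0\le p\le\lg n$, cut $A$ into a $2^p\times 2^p$ grid of equal
square submatrices, the \emph{cells of level~$p$}. The smallest and
largest entries of a cell~$C$, written $\min(C)$ and $\max(C)$, lie in
two opposite corners. Iteration~$p$ of the algorithm receives a list
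$\cells_{p-1}$ of \emph{active} cells of level $p-1$. It replaces them by
the list $\cells_p^*$ of their quadrants, and then discards quadrants
that cannot contain~$x^*$. Figure~\ref{fig:fj} gives the
details.\footnote{Our $\cells_p$ is called $\cells_{p+1}$ in~\cite{dbt}.
Figure~1 in the arXiv version of that paper prints the inequalities of
step~(2c) reversed and updates $k$ even when $r<0$. We follow the
intended reading.}

\begin{figure}[ht]
\hrule\medskip
\centerline{\textsc{FJ-algorithm}$(X,Y,k)$:}
\begin{enumerate}
\item Let $\cells_0$ consist of the single cell $A$.
\item \textbf{for} $p:=1$ \textbf{to} $\lg n$ \textbf{do}
  \begin{enumerate}
  \item Form the list $\cells_p^*$ of all quadrants of the cells in
        $\cells_{p-1}$. Each has $s:=n^2/4^p$ entries.\\
        Put $L:=\min\{n,2^{p+1}-1\}$, \ $q:=\ceil{k/s}+L$, \
        and $r:=\ceil{k/s}-L$.
  \item \textbf{if} $q\le|\cells_p^*|$ \textbf{then} select the $q$th
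        smallest of the cell minima, $x^+$, and discard all cells $C$
        with $\min(C)\ge x^+$.
  \item \textbf{if} $r\ge1$ \textbf{then} select the $r$th smallest of
        the maxima of the remaining cells, $x^-$, discard all cells $C$
        with $\max(C)\le x^-$, and set $k:=k-rs$.
  \item Let $\cells_p$ be the list of remaining cells.
  \end{enumerate}
\item The cells in $\cells_{\lg n}$ are single entries. Select and
      return the $k$th smallest.
\end{enumerate}
\medskip\hrule
\caption{The FJ-algorithm~\cite{fj} for distinct entries.}
\label{fig:fj}
\end{figure}

\begin{theorem}[Frederickson and Johnson~\cite{fj}]\label{th:fj}
The FJ-algorithm returns $x^*$, and $|\cells_p|<2^{p+2}$ for
$0\le p\le\lg n$.
\end{theorem}

\begin{proof}
Say that a cell $C$ \emph{straddles} $x$ if $\min(C)\le x\le\max(C)$.
The grid of level~$p$ has $2^{p+1}-1$ diagonals along which both indices
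increase. If $C$ precedes $C'$ on such a diagonal, then
$\max(C)<\min(C')$, so at most one cell per diagonal straddles a
given~$x$. If $n<2^{p+1}-1$, the cells are single entries and at most
one of them straddles~$x$. In either case, at most $L$ cells of
level~$p$ straddle~$x$.

We show that $x^*$ always has rank $k$ among the entries of the active
cells, for the current value of~$k$. This holds initially, and splitting
does not affect it.

In step~(2b), exactly $q$ active cells have $\min(C)\le x^+$. At most
$L$ of them straddle $x^+$, so at least $q-L=\ceil{k/s}$ lie entirely
below~$x^+$. These contain at least $k$ entries. Hence $x^*<x^+$, and
only entries larger than $x^*$ are discarded.

In step~(2c), the invariant guarantees at least $\ceil{k/s}>r$ active
cells, so $x^-$ exists. An active cell with an entry $\le x^-$ either
straddles $x^-$ or is one of the $r-1$ cells with $\max(C)<x^-$. The
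number of such entries is therefore at most
$(L+r-1)s=(\ceil{k/s}-1)s<k$. Hence $x^*>x^-$. The step discards exactly
$rs$ entries, all smaller than~$x^*$, and lowers $k$ by that amount.
This proves the invariant, and so step~(3) returns~$x^*$.

Finally, at most $q-1$ cells remain after step~(2b), whether or not its
test succeeds, and step~(2c) removes $\max\{r,0\}$ more. Thus
$|\cells_p|\le q-1-r=2L-1<2^{p+2}$ for $p\ge1$, while $|\cells_0|=1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{IO-Efficient Selection}

Each of $X$ and $Y$ is given in consecutive words on disk. Because
replacement is optimal, we may prove an IO bound by saying which blocks
to keep in the cache. A scan, forward or backward, needs one block at a
time. Call a range of at most $B$ consecutive words \emph{short}. A
short range meets at most two blocks, and keeping these in the cache
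makes any sequence of accesses to the range cost $O(1)$ IOs.

The selections in steps (2b), (2c), and~(3) use the algorithm of Blum
et al.~\cite{blum}, whose IO-behavior is standard; see, for
example,~\cite{demaine}.

\begin{lemma}\label{le:select}
Selection in an array of $N$ distinct items can be done
cache-obliviously in $O(N)$ time and $O(\scan(N))$ IOs.
\end{lemma}

\begin{proof}
A call of the algorithm on $t$ items makes $O(1)$ passes, each with at
most three simultaneous scans. If $t$ exceeds a constant, it also makes
up to two recursive calls, on at most $\ceil{t/5}$ and $7t/10+6$
items~\cite[Section~9.3]{clrs}. The sizes of all calls therefore sum
to~$O(N)$, which bounds the time. Allocate all arrays on a stack, so
that a call on $t$ items, including its recursion, stays within $O(t)$
consecutive words. For a suitable constant $\varepsilon>0$, this range
is short when $t\le\varepsilon B$, and such a \emph{small} call costs
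$O(1)$ IOs in all. Any other call spends $O(1+t/B)=O(t/B)$ IOs on its
own passes and on its at most two small subcalls. The total is
$O(1+N/B)$.
\end{proof}

It remains to implement step~(2a), which must look up the corners of the
new cells. Number the dyadic intervals of indices as in a binary heap:
$I_1=\{0,\dots,n-1\}$, and $I_{2u}$ and $I_{2u+1}$ are the lower and
upper halves of $I_u$ for $1\le u<n$. Let $T_X[1..2n-1]$ be the table in
which $T_X[u]$ holds the first and the last element of $X$ in the
interval~$I_u$, together with their indices. Define $T_Y$ in the same
way.

\begin{lemma}\label{le:tables}
The tables $T_X$ and $T_Y$ can be built cache-obliviously in $O(n)$ time
and $O(\scan(n))$ IOs.
\end{lemma}

\begin{proof}
Since $I_{n+i}=\{i\}$, one pass over $X$ fills $T_X[n..2n-1]$, padding
included. Then, for $u=n-1,\dots,1$, form $T_X[u]$ from the first
element of $T_X[2u]$ and the last element of $T_X[2u+1]$. This amounts
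to two simultaneous backward scans. The same works for~$T_Y$.
\end{proof}

Write $(u,v)$ for the cell with columns $I_u$ and rows~$I_v$. The cells
of level~$p$ are those with $2^p\le u,v<2^{p+1}$. We store a cell
$C=(u,v)$ as the record $(u,v,\min(C),\max(C))$, which can be computed
in $O(1)$ time from $T_X[u]$ and~$T_Y[v]$. Lists are arrays of such
records, and step~(2a) is the loop in Figure~\ref{fig:partition}.

\begin{figure}[ht]
\hrule\medskip
\centerline{\textsc{Partition}$(\cells_{p-1})$:}
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\>\textbf{for} each cell $(u,v)$ of $\cells_{p-1}$, in the order stored,
  \textbf{do}\\
\>\>\textbf{for} $u'\in\{2u,2u+1\}$ and $v'\in\{2v,2v+1\}$ \textbf{do}\\
\>\>\>read $T_X[u']$ and $T_Y[v']$, and append the record of $(u',v')$
  to $\cells_p^*$.
\end{tabbing}
\hrule
\caption{Splitting the active cells. The list $\cells_p^*$ starts empty.}
\label{fig:partition}
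\end{figure}

In steps (2b) and~(2c) we select from a \emph{copy} of the minima or
maxima, and we discard cells in one pass that preserves the order of the
others. All iterations share one work area. It holds $\cells_{p-1}$,
followed by $\cells_p^*$, followed by the stack for selection; step~(2d)
copies the remaining cells, in order, to the front. By
Theorem~\ref{th:fj} and Lemma~\ref{le:select}, iteration~$p$ takes
$O(2^p)$ time and uses only the first $O(2^p)$ words of this area.
\medskip

For the analysis, fix an absolute constant $c$ such that a table entry
occupies at most $c$ words and iteration~$p$ uses only the first $c2^p$
words of the work area. We may assume that $B\ge 2c$, since otherwise a
bound of $O(n)$ on the time is already a bound of $O(n/B)$ on the IOs.
Let $d\ge1$ be the integer with
\[
  c\,2^d\le B<c\,2^{d+1}.
\]
Then $2^d=\Theta(B)$, and any $2^d$ consecutive table entries form a
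short range.

\begin{lemma}\label{le:partition}
In every iteration $p\ge d$, \textnormal{\textsc{Partition}} performs
$O(2^p/B)$ IOs.
\end{lemma}

\begin{proof}
Reading $\cells_{p-1}$ and writing $\cells_p^*$ are two scans. They use
two blocks of the cache and $O(1+2^p/B)=O(2^p/B)$ IOs.

For the table lookups, group the cells of $\cells_p^*$ by the cell of
$\cells_{p-d}$ that contains them. Each group is consecutive
in~$\cells_p^*$, because this list arises from $\cells_{p-d}$ by
repeatedly replacing cells by their quadrants and deleting cells,
without any reordering. So \textsc{Partition} creates the groups one
after another. While it creates the group of $(u,v)\in\cells_{p-d}$, all
its lookups lie in
\[
  T_X\bigl[\,2^du\,..\,2^d(u+1)-1\,\bigr]
  \qquad\text{and}\qquad
  T_Y\bigl[\,2^dv\,..\,2^d(v+1)-1\,\bigr].
\]
These two ranges are short, so they fit in four further blocks, and the
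lookups for the whole group cost $O(1)$ IOs. By Theorem~\ref{th:fj}, the
number of groups is at most $|\cells_{p-d}|<2^{p-d+2}=O(2^p/B)$.
\end{proof}

\begin{theorem}[de Berg and Thite~\cite{dbt}]
Let $X$ and $Y$ be sorted arrays, the longer of which has length~$n$.
The FJ-algorithm has a cache-oblivious implementation that selects an
entry of any given rank in $X+Y$ in $O(n)$ time and, on an ideal cache
with $M\ge6B$, with $O(\scan(n))$ IOs.
\end{theorem}

\begin{proof}
The implementation above refers to neither $M$ nor~$B$, and it is
correct by Theorem~\ref{th:fj}. Since $|\cells_{\lg n}|<4n$,
Lemmas~\ref{le:select} and~\ref{le:tables} show that the tables and
steps (1) and~(3) take $O(n)$ time and $O(\scan(n))$ IOs. The iterations
take $\sum_{p\le\lg n}O(2^p)=O(n)$ time.

The iterations with $p<d$ touch only table entries with index below
$2^d$ and the first $c2^d$ words of the work area. These three short
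ranges fit in the cache together, so all these iterations combined cost
$O(1)$ IOs. An iteration with $p\ge d$ consists of \textsc{Partition}
and a constant number of selections and passes over $O(2^p)$ items. By
Lemmas~\ref{le:select} and~\ref{le:partition}, it costs $O(2^p/B)$ IOs.
Step~(2) therefore performs
\[
  O(1)+\sum_{d\le p\le\lg n}O(2^p/B)=O(\scan(n))
\]
IOs.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Once the endpoints of the dyadic intervals of $X$ and $Y$ are stored in
heap order, the plain array implementation of the FJ-algorithm meets the
scanning bound. The proof of Lemma~\ref{le:partition} depends only on
how many cells survive each iteration, and not on where they lie. It
thus applies to any rule for discarding cells that preserves their order
and leaves $O(2^p)$ cells of level~$p$.

As in~\cite{dbt}, our bounds depend on the length of the longer array.
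We have not addressed the question, raised there, of how much can be
saved when $m$ is much smaller than~$n$.

\begin{thebibliography}{99}

\bibitem{av}
A.~Aggarwal and J.~S. Vitter.
The input/output complexity of sorting and related problems.
\emph{Commun. ACM}, 31(9):1116--1127, 1988.

\bibitem{dbt}
M.~de Berg and S.~Thite.
Cache-oblivious selection in sorted $X+Y$ matrices.
\emph{Inform. Process. Lett.}, 109(2):87--92, 2008. arXiv:0804.0936.

\bibitem{blum}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{J. Comput. System Sci.}, 7:448--461, 1973.

\bibitem{clrs}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein.
\emph{Introduction to Algorithms}. MIT Press, 2nd edition, 2001.

\bibitem{demaine}
E.~D. Demaine.
Cache-oblivious algorithms and data structures.
Lecture notes, EEF Summer School on Massive Data Sets, 2002.

\bibitem{fj}
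G.~N. Frederickson and D.~B. Johnson.
Generalized selection and ranking: Sorted matrices.
\emph{SIAM J. Comput.}, 13:14--30, 1984. Erratum: 19:205--206, 1990.

\bibitem{flpr}
M.~Frigo, C.~E. Leiserson, H.~Prokop, and S.~Ramachandran.
Cache-oblivious algorithms.
In \emph{Proc. 40th IEEE Symp. Foundations of Computer Science},
pages 285--297, 1999.

\bibitem{gargantini}
I.~Gargantini.
An effective way to represent quadtrees.
\emph{Commun. ACM}, 25(12):905--910, 1982.

\bibitem{hj}
H.~Haverkort and J.~Janssen.
Simple I/O-efficient flow accumulation on grid terrains.
arXiv:1211.1857, 2012.

\bibitem{kkzz}
H.~Kaplan, L.~Kozma, O.~Zamir, and U.~Zwick.
Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps.
In \emph{Proc. 2nd Symp. Simplicity in Algorithms}, 2019.
arXiv:1802.07041.

\bibitem{ma}
A.~Mirzaian and E.~Arjomandi.
Selection in $X+Y$ and matrices with sorted rows and columns.
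\emph{Inform. Process. Lett.}, 20(1):13--17, 1985.

\bibitem{morton}
G.~M. Morton.
A computer oriented geodetic data base and a new technique in file
sequencing. Technical report, IBM, Ottawa, 1966.

\bibitem{serang}
O.~Serang.
Optimally selecting the top $k$ values from $X+Y$ with layer-ordered
heaps. \emph{PeerJ Comput. Sci.}, 7:e501, 2021. arXiv:2001.11607.

\end{thebibliography}

\end{document}
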